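\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\E}{{\mathbb{E}}}
\newcommand{\Prob}{{\mathbb{P}}}
\newcommand{\1}{{\mathbf{1}}}
\def\ee{\mathrm{e}}
\def\dd{\mathrm{d}}
\def\tte{t_{\mathrm{e}}}
\def\tti{t_{\mathrm{i}}}
\def\gte{T_{\mathrm{e}}}
\def\gti{T_{\mathrm{i}}}
\def\nn{\mathfrak{n}}
\def\NN{\mathfrak{N}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{nota}[theo]{Notation}
\theoremstyle{remark}
\newtheorem{rema}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the Bayesian star paradox]{A short proof of the Bayesian star paradox for tempered priors}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Falconnet's theorem that the Bayesian star
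paradox occurs for every tempered prior. The moment asymptotics of the
earlier proofs are replaced by a comparison of the prior masses of two
adjacent strips. An example shows that the leading coefficient in the
definition of a tempered prior must be understood to stay away from
zero, as the original proof implicitly assumes.
\end{abstract}

\maketitle

\section*{Introduction}

When sequences evolve along a star tree, no resolution of that tree is
more correct than another. A Bayesian analysis may nevertheless give
one of them a posterior probability close to $1$. This is the
\textit{star paradox}, brought to attention by Lewis, Holder and
Holsinger~\cite{LHH} and by Yang and Rannala~\cite{YR}. Kolaczkowski
and Thornton~\cite{KT} questioned whether it survives for long
sequences. Steel and Matsen~\cite{SM} proved that it does, for three
taxa, two states and priors with a smooth positive density. The
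limiting distribution of the posterior probabilities was studied for
regular priors by Yang~\cite{Y}, Susko~\cite{Su}, and Yang and
Zhu~\cite{YZ}. Falconnet~\cite{F} extended the theorem of Steel and
Matsen to \textit{tempered} priors, which need not have a density.

The proofs in \cite{SM} and \cite{F} both come down to a lower bound of
order $1/r$ on $1-\E(V^{r+1})/\E(V^r)$, for a certain random variable
$V$ in $[0,1]$. The two moments are nearly equal, so they are computed
with a relative error $o(1/r)$. For tempered priors this takes an
inversion of power series, followed by estimates of beta and gamma
functions for every term of an expansion of the prior
\cite[Section~5.2 and Appendix~B]{F}.

We prove Falconnet's theorem without computing any moment. It is enough
to know that a fixed fraction of the prior, weighted by a symmetrized
likelihood, lies on internal branches of length at least of order
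$n^{-1/2}$, where $n$ is the number of sites. Once the probability of a
constant site is fixed, this weight varies by a factor at most $2$ on
that scale. What remains is a question about the prior alone, and the
first term of its expansion answers it.

From Steel and Matsen we keep the choice of favourable data, the
factorization \eqref{eq:factor}, the conditioning on the probability of
a constant site, and the variables $U$ and $V$. The localization step,
Proposition~\ref{prop:local}, is the classical argument for posterior
consistency, see Freedman~\cite{Fr} and Schwartz~\cite{Sc}, and it has
counterparts in \cite{SM,F}. The new step is
Proposition~\ref{prop:strip}.

Sections~\ref{sect:frame} and~\ref{sect:main} set up the model and
state the theorem. There we make explicit a nondegeneracy requirement
which is used in \cite{F}, although it is missing from the printed
definition, and without which the theorem is false.
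Section~\ref{sect:lemma} extracts the two properties of tempered priors
that we need. The theorem is deduced in Section~\ref{sect:proof} from
two propositions, proved in Section~\ref{sect:props}.
Appendix~\ref{appe:example}, on which the proof does not depend,
contains the counterexample for degenerate priors.

\section{Bayesian framework on three taxa}\label{sect:frame}

We mostly use the notation of \cite{F}. Let $R_0$ be the rooted star
tree on the taxa $1,2,3$, with edges of length $t>0$. For $i=1,2,3$,
let $R_i$ be the resolved rooted tree with outlier $i$, external branch
length $\tte$ and internal branch length $\tti$. Sites evolve
independently under the symmetric two-state process of rate $1$.

Number the site patterns $xxx$, $yxx$, $xyx$, $xxy$ from $0$ to $3$.
By \cite{YR}, their probabilities $p_r=p_r(\tte,\tti)$ on $R_1$ are
given by
\begin{align*}
4p_0&=1+\ee^{-4\tte}+2\ee^{-4(\tte+\tti)},\\
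4p_1&=1+\ee^{-4\tte}-2\ee^{-4(\tte+\tti)},\\
4p_2=4p_3&=1-\ee^{-4\tte}.
\end{align*}
On $R_i$, patterns $1$ and $i$ exchange their roles. On $R_0$ the
probabilities are $q_r=p_r(t,0)$, so $q_1=q_2=q_3>0$. We write
$q=(q_0,q_1,q_2,q_3)$.

A prior consists of weights $\pi_1,\pi_2,\pi_3$ on the resolved trees
and of the law of a pair $(\gte,\gti)$ of positive branch lengths,
common to the three trees. The symbols $\Prob$ and $\E$ refer to the
prior, and $\E(X;A)$ means $\E(X\1_A)$.

\begin{nota}
Let $P_r=p_r(\gte,\gti)$ and $P=(P_0,P_1,P_2,P_3)$. For pattern counts
$\nn=(n_0,n_1,n_2,n_3)$ with sum $n$, and for $i=1,2,3$, let
\[
\Pi_i=P_0^{n_0}P_1^{n_i}P_2^{n-n_0-n_i}.
\]
\end{nota}

By Bayes' formula, the posterior probability of $R_i$ is
\begin{equation}\label{eq:bayes}
\Prob(R_i\,|\,\nn)=
\frac{\pi_i\E(\Pi_i)}{\pi_1\E(\Pi_1)+\pi_2\E(\Pi_2)+\pi_3\E(\Pi_3)}.
\end{equation}
Finally, $\NN=(N_0,N_1,N_2,N_3)$ denotes the counts of $n$ sites
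generated on $R_0$, and $\Prob_t$ denotes their law.

\section{The star paradox for tempered priors}\label{sect:main}

\subsection{Main result}

Tempered priors are described in the following coordinates.

\begin{nota}
Let
\[
Z=4P_0-1=\ee^{-4\gte}(1+2\ee^{-4\gti}),\qquad
S=2(P_1-P_2)=\ee^{-4\gte}(1-\ee^{-4\gti}).
\]
Let $z_t=4q_0-1=3\ee^{-4t}$, and
\[
G(z,s)=\Prob(S\le s\,|\,Z=z),\qquad
Q_n(t)=\Prob(\gti\le 1/n,\ t\le\gte\le t+1/n).
\]
\end{nota}

\begin{defi}[Tempered priors, after {\cite[Definition 2.3]{F}}]
\label{defi:temp}
The law of $(\gte,\gti)$ is tempered if it has the following properties
for every $t>0$.
\begin{enumerate}
\item\label{cond1}
There are a compact interval $I\subset(0,3)$ with $z_t$ in its
interior, positive numbers $s_0\le1$, $\alpha$ and $\kappa$, an integer
$k\ge1$, exponents
$0=\varepsilon_0<\dots<\varepsilon_{k-1}\le2<\varepsilon_k$ and bounded
functions $F_i$ on $I$ such that
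\[
\Big|G(z,s)-\sum_{i=0}^{k-1}F_i(z)s^{\alpha+\varepsilon_i}\Big|
\le\kappa s^{\alpha+\varepsilon_k}
\qquad(z\in I,\ 0\le s\le s_0).
\]
\item\label{cond2}
$n^{-1}\log Q_n(t)\to0$ as $n\to\infty$.
\end{enumerate}
In condition~\ref{cond1}, $F_0(z)s^\alpha$ is understood to be the
leading term uniformly in $z$, that is,
\begin{equation}\label{eq:lead}
\inf_{z\in I}F_0(z)>0.
\end{equation}
\end{defi}

\begin{theo}[Falconnet {\cite[Theorem 2.4]{F}}]\label{theo:main}
Let $t>0$. Suppose that $\pi_1,\pi_2,\pi_3$ are positive and that the
law of $(\gte,\gti)$ is tempered. For each $i\in\{1,2,3\}$ and each
$\varepsilon>0$ there is $\delta>0$ such that, for all large $n$,
\[
\Prob_t\big(\Prob(R_i\,|\,\NN)\ge1-\varepsilon\big)\ge\delta.
\]
\end{theo}

The proof is given in Section~\ref{sect:proof}.

\subsection{The leading coefficient in Definition~\ref{defi:temp}}

The printed definition in \cite{F} asks only that the $F_i$ be bounded,
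but the proof there relies on \eqref{eq:lead}. Indeed, the proof of
\cite[Proposition~5.6]{F} invokes the positivity of the coefficients
and needs a threshold which is uniform in $z$. That threshold is
obtained in \cite[Appendix~B]{F} after dividing by a quantity whose
limit is proportional to $F_0(z)$.

No proof can simply omit this requirement, or even replace it by
pointwise positivity.

\begin{prop}\label{prop:example}
Fix $t>0$. There is a law of $(\gte,\gti)$ which satisfies
conditions~\ref{cond1} and~\ref{cond2} at every positive edge length,
with $k=1$ and $F_0(z)>0$ for every $z$, and for which
$\Prob(R_i\,|\,\NN)\to\pi_i$ in $\Prob_t$-probability for $i=1,2,3$.
\end{prop}

This law is constructed in Appendix~\ref{appe:example}. On the other
hand, our proof does allow $F_0$ to vanish, provided the coefficients
are never all small together, see Remark~\ref{rema:weak}.

\section{A substitute for Steel and Matsen's lemma}\label{sect:lemma}

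From now on $t$ is fixed. In place of the moment lemma of \cite{SM} and
of its extension \cite[Proposition~3.2]{F}, we use the following
observation. Property (B) is what analysts call a reverse doubling
condition.

\begin{lemm}\label{lemm:AB}
A tempered prior has the following two properties.
\begin{itemize}
\item[(A)] Every neighbourhood of $q$ contains $P$ with positive
probability.
\item[(B)] There are a compact interval $I\subset(0,3)$ with $z_t$ in
its interior, and numbers $K>1$ and $s_1>0$, such that
\[
G(z,s/K)\le\tfrac12\,G(z,s)\qquad(z\in I,\ 0<s\le s_1).
\]
\end{itemize}
\end{lemm}

\begin{proof}
Condition~\ref{cond2} forces $Q_n(t)>0$ for large $n$, which gives (A).
By condition~\ref{cond1} and \eqref{eq:lead}, the ratio
$G(z,s)/(F_0(z)s^\alpha)$ tends to $1$ as $s\to0$, uniformly on $I$.
Choose $s_1$ so that it lies in $[1/2,2]$ for $0<s\le s_1$, and let
$K=8^{1/\alpha}$. Then
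$G(z,s/K)\le F_0(z)s^\alpha/4\le G(z,s)/2$.
\end{proof}

Nothing else about the law of $(\gte,\gti)$ will be used.

\section{Proof of Theorem~\ref{theo:main}}\label{sect:proof}

We compare each likelihood $\Pi_i$ with the geometric mean of the three.

\begin{nota}
Given counts $\nn$ with sum $n$, let
\[
m=(n_1+n_2+n_3)/3,\qquad L=P_0^{n_0}(P_1P_2^2)^m.
\]
\end{nota}

Since $P_2\le1/4$ and $0\le S\le1$, we have
\begin{equation}\label{eq:factor}
\Pi_i=L\,(P_1/P_2)^{n_i-m},\qquad
P_1/P_2=1+S/(2P_2)\ge1+2S\ge\ee^{S}.
\end{equation}
The next two propositions, proved in Section~\ref{sect:props}, show
that at least one sixth of $\E(L)$ comes from values of $S$ of order
$n^{-1/2}$ or more. In both, $I$ is the interval given by (B).

\begin{prop}\label{prop:local}
There is $\eta>0$ such that, for all large $n$ and all $\nn$ with
$|n_0/n-q_0|\le\eta$,
\[
\E(L)\le2\,\E(L;\,Z\in I).
\]
\end{prop}

\begin{prop}\label{prop:strip}
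There is $b>0$ such that, for all large $n$ and all $\nn$,
\[
\E(L;\,Z\in I)\le3\,\E(L;\,S>b/\sqrt n).
\]
\end{prop}

By symmetry we may take $i=1$. Choose $c>0$ with
$6\ee^{-bc}\le\pi_1\varepsilon$, and consider the counts such that
\begin{equation}\label{eq:good}
n_1>m+c\sqrt n,\qquad n_2<m,\qquad n_3<m,\qquad |n_0/n-q_0|\le\eta.
\end{equation}
For these counts, \eqref{eq:factor} gives
$\Pi_1\ge L\,\ee^{c\sqrt n S}$ and $\Pi_2,\Pi_3\le L$. Hence, for large
$n$ and $j=2,3$,
\[
\E(\Pi_j)\le\E(L)\le6\,\E(L;\,S>b/\sqrt n)
\le6\ee^{-bc}\,\E(\Pi_1)\le\varepsilon\,\pi_1\E(\Pi_1).
\]
By \eqref{eq:bayes}, this implies $\Prob(R_1\,|\,\nn)\ge1-\varepsilon$.

It remains to bound from below the probability that $\NN$ satisfies
\eqref{eq:good}. Let $M=(N_1+N_2+N_3)/3$. The vector
$(N_1-M,N_2-M,N_3-M)$ is a sum of $n$ independent copies of a bounded
vector. That vector is centred because $q_1=q_2=q_3$, and its values
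span the plane $x_1+x_2+x_3=0$. After division by $\sqrt n$, the sum
therefore converges to a Gaussian law with a positive density on this
plane. The nonempty open subset $\{x_1>c,\ x_2<0,\ x_3<0\}$ of the
plane has positive Gaussian measure, say $2\delta$. Since
$N_0/n\to q_0$ in probability, \eqref{eq:good} holds with probability
at least $\delta$ for all large $n$. \qed

\section{Proofs of Propositions~\ref{prop:local}
and~\ref{prop:strip}}\label{sect:props}

\subsection{Proof of Proposition~\ref{prop:local}}

For $0<x<1$ and a probability vector $p=(p_0,p_1,p_2,p_3)$, let
$\varphi(x,p)=p_0^x(p_1p_2p_3)^{(1-x)/3}$. This function is continuous,
and $L=\varphi(n_0/n,P)^n$. By the weighted inequality of arithmetic
and geometric means,
\[
\frac{\varphi(q_0,p)}{\varphi(q_0,q)}
=\prod_{r=0}^3(p_r/q_r)^{q_r}\le\sum_{r=0}^3p_r=1,
\]
with equality only at $p=q$. The closure $\mathcal C$ of
$\{p:4p_0-1\notin I\}$ is compact and does not contain $q$, so we can
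choose $u$ and $v$ with
\[
\max_{p\in\mathcal C}\varphi(q_0,p)<u<v<\varphi(q_0,q).
\]
By continuity and compactness, there are $0<\eta<\min\{q_0,1-q_0\}$ and
a neighbourhood $W$ of $q$ such that, whenever $|x-q_0|\le\eta$, we
have $\varphi(x,\cdot)\le u$ on $\mathcal C$ and
$\varphi(x,\cdot)\ge v$ on $W$. Thus, if $|n_0/n-q_0|\le\eta$,
\[
\E(L;\,Z\notin I)\le u^n,\qquad \E(L)\ge v^n\,\Prob(P\in W).
\]
By (A), $\Prob(P\in W)>0$. Hence $\E(L;\,Z\notin I)\le\E(L)/2$ for
large $n$. \qed

\subsection{Proof of Proposition~\ref{prop:strip}}

Let $U=(P_1-P_2)/(1-P_0)=2S/(3-Z)$, which lies in $[0,1]$. From
$P_1+2P_2=1-P_0$ we get $3P_1=(1-P_0)(1+2U)$ and $3P_2=(1-P_0)(1-U)$.
Therefore $L=HV^m$, where
\[
H=P_0^{n_0}\big((1-P_0)/3\big)^{3m},\qquad
V=(1+2U)(1-U)^2=1-3U^2+2U^3.
\]
Note that $H$ is a function of $Z$. Since $0\le V\le1$ and $m\le n$,
Bernoulli's inequality gives $1\ge V^m\ge V^n\ge1-3nU^2$.

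Let $d=3-\max I>0$ and $s=d/(5\sqrt n)$. If $Z\in I$ and $S\le s$, then
$3nU^2\le12/25$, so
\begin{equation}\label{eq:flat}
L\le H\le2L\qquad\text{on }\{Z\in I,\ S\le s\}.
\end{equation}
For large $n$ we have $s\le s_1$. Then (B) says that, given $Z=z\in I$,
the strip $\{S\le s/K\}$ is at most as probable as the strip
$\{s/K<S\le s\}$. Conditioning on $Z$ and using \eqref{eq:flat} twice,
we obtain
\begin{align*}
\E(L;\,Z\in I,\ S\le s/K)
&\le\E(H;\,Z\in I,\ S\le s/K)\\
&\le\E(H;\,Z\in I,\ s/K<S\le s)\le2\,\E(L;\,S>s/K).
\end{align*}
Adding $\E(L;\,Z\in I,\ S>s/K)\le\E(L;\,S>s/K)$ proves the proposition,
with $b=d/(5K)$. \qed

\medskip
The proof of Theorem~\ref{theo:main} is now complete. As it uses only
(A) and (B), it applies to further priors.

\begin{rema}\label{rema:weak}
One may weaken \eqref{eq:lead} to $\inf_I\sum_{i<k}|F_i|>0$. To see
this, let $D(z,s)=\sum_{i<k}|F_i(z)|s^{\alpha+\varepsilon_i}$. Then
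$s^{\alpha+\varepsilon_k}=o(D(z,s))$ as $s\to0$, uniformly on $I$. By
monotonicity, $G(z,s)$ is the supremum norm of $u\mapsto G(z,us)$ on
$[0,1]$. So it differs by at most $\kappa s^{\alpha+\varepsilon_k}$
from the supremum norm of
$u\mapsto\sum_{i<k}F_i(z)(us)^{\alpha+\varepsilon_i}$. All norms on the
span of the $k$ functions $u^{\alpha+\varepsilon_i}$ are equivalent,
hence $D/C\le G\le CD$ for some $C\ge1$, all $z\in I$ and all small
$s$. Since $D(z,s/K)\le K^{-\alpha}D(z,s)$ for $K\ge1$, property (B)
holds with $K^\alpha=2C^2$.
\end{rema}

\begin{rema}
Suppose that the prior has a density which lies between two positive
constants near $(t,0)$, with no other regularity. Then (A) is clear.
Moreover, $(Z,S)$ has a density between two positive constants
$a\le a'$ on some rectangle $I\times(0,s_1]$. So (B) holds, for a
suitable version of $G$, with $K=2a'/a$. This gives the theorem of
Steel and Matsen directly.
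\end{rema}

\begin{thebibliography}{10}

\bibitem{F}
M.~Falconnet.
Priors for the Bayesian star paradox.
arXiv:0911.0733. Statement numbers refer to the arXiv version.

\bibitem{Fr}
D.~A. Freedman.
On the asymptotic behavior of Bayes' estimates in the discrete case.
\textit{Ann. Math. Statist.}, 34:1386--1403, 1963.

\bibitem{KT}
B.~Kolaczkowski and J.~W. Thornton.
Is there a star tree paradox?
\textit{Mol. Biol. Evol.}, 23:1819--1823, 2006.

\bibitem{LHH}
P.~O. Lewis, M.~T. Holder, and K.~E. Holsinger.
Polytomies and Bayesian phylogenetic inference.
\textit{Syst. Biol.}, 54:241--253, 2005.

\bibitem{Sc}
L.~Schwartz.
On Bayes procedures.
\textit{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 4:10--26, 1965.

\bibitem{SM}
M.~Steel and F.~A. Matsen.
The Bayesian `star paradox' persists for long finite sequences.
\textit{Mol. Biol. Evol.}, 24:1075--1079, 2007.

\bibitem{Su}
E.~Susko.
On the distributions of bootstrap support and posterior distributions
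for a star tree.
\textit{Syst. Biol.}, 57:602--612, 2008.

\bibitem{Y}
Z.~Yang.
Fair-balance paradox, star-tree paradox, and Bayesian phylogenetics.
\textit{Mol. Biol. Evol.}, 24:1639--1655, 2007.

\bibitem{YR}
Z.~Yang and B.~Rannala.
Branch-length prior influences Bayesian posterior probability of
phylogeny.
\textit{Syst. Biol.}, 54:455--470, 2005.

\bibitem{YZ}
Z.~Yang and T.~Zhu.
Bayesian selection of misspecified models is overconfident and may
cause spurious posterior probabilities for phylogenetic trees.
\textit{Proc. Natl. Acad. Sci. USA}, 115:1854--1859, 2018.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:example}}\label{appe:example}

Near the star tree, our prior lives essentially on a curve tangent to
the line $S=0$, along which the three likelihoods are almost equal.

\subsection{Construction of the prior}

Let $\sigma(z)=\min\{z,(3-z)/2\}\le1$. The change of variables from
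$(\gte,\gti)$ to $(Z,S)$ is a diffeomorphism from $(0,\infty)^2$ onto
the triangle $\{0<z<3,\ 0<s<\sigma(z)\}$, with inverse given by
\begin{equation}\label{eq:inverse}
3\ee^{-4\gte}=Z+2S,\qquad \ee^{-4\gti}=(Z-S)/(Z+2S).
\end{equation}
So it suffices to specify the law of $(Z,S)$. Let $Z$ be uniform on
$(0,3)$, let $X=|Z-z_t|/3<1$, and let $S=\sigma(Z)Y$. Given $Z$, the
variable $Y$ is
\begin{itemize}
\item[(a)] equal to $X^2$, with probability $X^8/2$;
\item[(b)] uniform on $(0,1)$, with probability $w(Z)=\ee^{-1/X}$;
\item[(c)] equal to $1/2$, with the remaining probability.
\end{itemize}
On the null event $Z=z_t$ we always use (b), that is, $w(z_t)=1$.

\subsection{Verification of conditions~\ref{cond1} and~\ref{cond2}}

Write $x=|z-z_t|/3$ and $y=s/\sigma(z)$. If $y<1/2$, then
\[
0\le G(z,s)-w(z)y=\tfrac12x^8\,\1\{x^2\le y\}\le y^4.
\]
Thus condition~\ref{cond1} holds on every compact subinterval of
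$(0,3)$, with $k=1$, $\alpha=1$, $\varepsilon_1=3$ and the bounded
positive function $F_0=w/\sigma$.

For $t'\ne t$, part (b) of the prior has a density bounded below near
$(t',0)$, so $Q_n(t')$ is at least of order $n^{-2}$. For $t$ itself,
consider case (a) with $Z<z_t$. Then $z_t-3X\le Z+2S\le z_t$, and
\eqref{eq:inverse} gives $t\le\gte\le t+O(X)$ and $\gti=O(X^2)$ as
$X\to0$. Hence, for some $a>0$ and all large $n$,
\begin{equation}\label{eq:Qn}
Q_n(t)\ge\int_0^{a/n}\tfrac12x^8\,\dd x=\tfrac1{18}(a/n)^9.
\end{equation}
Condition~\ref{cond2} follows.

\subsection{Convergence of the posterior probabilities}

Fix $A>0$, and consider the counts for which $\hat p=\nn/n$ satisfies
$\|\hat p-q\|_1\le A/\sqrt n$. Their $\Prob_t$-probability tends to $1$
as $A\to\infty$, uniformly in $n$. By \eqref{eq:bayes}, it suffices to
show that $\E(\Pi_i)/\E(\Pi_j)\to1$ uniformly over these counts. Below,
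$n$ is large and $\gamma$ denotes positive constants depending only on
$A$ and $t$.

Let $\Lambda=\prod_r\hat p_r^{\,n_r}$. Then
$\Pi_1=\Lambda\exp(-n\,\dd_{KL}(\hat p,P))$, where the
Kullback--Leibler divergence satisfies
\[
\tfrac12\|\hat p-P\|_1^2\le\dd_{KL}(\hat p,P)
\le\sum_{r=0}^3(\hat p_r-P_r)^2/P_r,
\]
by Pinsker's inequality and by $\log u\le u-1$. On the event defining
$Q_n(t)$, the upper bound is $O(1/n)$. So \eqref{eq:Qn} gives
$\E(\Pi_1)\ge\gamma\Lambda n^{-9}$.

Let $B$ be the event that case (a) occurs and $X\le n^{-1/3}$. Its
complement splits into three parts.
\begin{itemize}
\item If $X>n^{-1/3}$, then $|P_0-q_0|>\frac34n^{-1/3}$, and so
$\Pi_1\le\Lambda\exp(-\gamma n^{1/3})$.
\item If $X\le n^{-1/3}$ and case (c) occurs, then
$P_1-P_2=\sigma(Z)/4\ge\gamma$, and so $\Pi_1\le\Lambda\exp(-\gamma n)$.
\item The event that $X\le n^{-1/3}$ and case (b) occurs has
probability at most $\exp(-n^{1/3})$, and $\Pi_1\le\Lambda$ on it.
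\end{itemize}
Each part contributes $o(\Lambda n^{-9})$, hence
$\E(\Pi_1)\sim\E(\Pi_1;B)$. Permuting the counts gives the same for
$\Pi_2$ and $\Pi_3$. Finally, on $B$ we have $S\le n^{-2/3}$ and
$P_2\ge\gamma$, so that, uniformly on $B$,
\[
\log(\Pi_i/\Pi_j)=(n_i-n_j)\log\big(1+S/(2P_2)\big)=O(n^{-1/6}).
\]
Therefore $\E(\Pi_i)/\E(\Pi_j)\to1$, as required. \qed

\end{document}
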